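# A Short Proof that Sinusoids are Optimal for Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should the best filters for a contrastive loss be sinusoids? Torralba and Weiss (2026) answer this question for stationary images and a shallow CNN by solving the stationarity equations of a matrix Lagrangian. We give a shorter, self-contained proof. Once the outputs are rotated to make the weight matrix triangular, the alignment loss can be bounded entry by entry and the uniformity loss by Jensen's inequality. The two bounds add up to the waterfilling objective. We also show that one clause of the original statement, that each output is a positive multiple of the power at a single frequency, is false under contrast jitter. We identify the omitted term, prove the clause when this term is absent, and find the exact optimum when it is present. In both cases sinusoidal filters are optimal.

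---

Contrastive learning trains a representation to agree on two views of an image while remaining spread out over the dataset. For several objectives of this kind, the best linear layer solves a generalized eigenvalue problem (Wiskott & Sejnowski, 2002; Balestriero & LeCun, 2022; Van Assel et al., 2025). Torralba and Weiss (2026), whom we cite as TW, turn this principle into a prediction about images. Their Theorem 1.3 says that the optimal last layer consists of generalized eigenvectors scaled by waterfilling. Their Theorem 3.2 deduces that a CNN with one squaring layer is optimized by sinusoidal filters.

Most of the work lies in the first theorem. TW differentiate a log-determinant and a matrix inverse, introduce a multiplier, and rearrange the resulting matrix equation into an eigenvalue equation. This describes the critical points. One must still choose among them and justify the waterfilling algorithm.

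How much of this is needed? In this paper we show that:

- The theorem on the last layer follows at full strength from one QR factorization and the scalar Jensen inequality. The same argument selects the smallest eigenvalues and describes every minimizer.
- Sinusoidal filters and waterfilling give the optimal CNN for any composition or random mixture of cyclic crops, noise, linear jitter and blur.
- The further claim of one frequency per output holds for the diagonal alignment matrix that TW use. That matrix is the true one for crops plus noise, but it omits a term for jitter and blur. We give a counterexample to the unrestricted claim and a correction.

## 1. The Contrastive Loss and its Minimum

Let $x_1,x_2$ be two views of a random image $x$. The case $x_1=x$ is allowed. For a representation $y(x)\in\mathbb R^K$ with covariance $\Sigma_y$, TW minimize

$$
L_{\rm GUPA}=t\,E\|y(x_1)-y(x_2)\|^2-\tfrac12\log\det(\Sigma_y+\epsilon I)-\tfrac12\operatorname{Tr}\big(\Sigma_y(\Sigma_y+\epsilon I)^{-1}\big)
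$$

subject to $\operatorname{Tr}\Sigma_y=1$, where $t>0$ and $\epsilon=1/(2t)$. All minima below are taken under this constraint. If $\beta_1,\dots,\beta_K$ are the eigenvalues of $\Sigma_y$, then $L=L_{\rm GUPA}/t$ equals

$$
L=\underbrace{E\|y(x_1)-y(x_2)\|^2}_{\text{alignment}}+\underbrace{\sum_j u(\beta_j)}_{\text{uniformity}},
\qquad u(p)=-\epsilon\log(p+\epsilon)-\frac{\epsilon p}{p+\epsilon}. \tag{1}
$$

We only use that the derivative $u'(p)=-\frac{\epsilon}{p+\epsilon}-\big(\frac{\epsilon}{p+\epsilon}\big)^2$ is strictly increasing, so that $u$ is strictly convex.

Given costs $\lambda_1,\dots,\lambda_K$, the *waterfilling powers* $P=(P_1,\dots,P_K)$ are the unique minimizer of

$$
F(p)=\sum_{i=1}^K\big(\lambda_ip_i+u(p_i)\big)\qquad\text{over } p_i\ge0,\quad \sum_i p_i=1. \tag{2}
$$

### 1.1. The Optimal Last Layer

Let $y=W^T\phi(x)$ for fixed features $\phi(x)\in\mathbb R^n$. Put $\Sigma=\operatorname{cov}[\phi(x)]$ and $B=E[\delta\delta^T]$, where $\delta=\phi(x_1)-\phi(x_2)$. The alignment is then $\operatorname{Tr}(W^TBW)$, and $\Sigma_y=W^T\Sigma W$. We take $\Sigma$ invertible and $K\le n$; Appendix A covers the degenerate cases.

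Let $V=[v_1,\dots,v_n]$ be the generalized eigenvectors of $(B,\Sigma)$, so that

$$
V^T\Sigma V=I,\qquad V^TBV=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_1\le\dots\le\lambda_n .
$$

**Theorem 1.1** (TW, Theorem 1.3). *Let $P$ be the waterfilling powers for $\lambda_1,\dots,\lambda_K$. The minimum of $L$ is $F(P)$, and it is attained by*

$$
W^*=\big[\sqrt{P_1}\,v_1,\ \dots,\ \sqrt{P_K}\,v_K\big].
$$

*Every minimizer has this form, up to the choice of eigenvectors and an orthogonal transformation of the outputs.*

*Proof.* Write $W^T=AV^T$, where $A$ is $K\times n$. The alignment is $\sum_{i,k}\lambda_kA_{ik}^2$, and $\Sigma_y=AA^T$. An orthogonal transformation of the outputs changes neither the loss nor the constraint. By the QR factorization we may therefore assume that $A_{ik}=0$ for $k<i$. Let $p_i=\sum_kA_{ik}^2$ be the diagonal entries of $\Sigma_y$. They sum to one.

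Row $i$ only involves eigenvalues $\lambda_k\ge\lambda_i$, so

$$
\sum_{i,k}\lambda_kA_{ik}^2\ \ge\ \sum_i\lambda_ip_i. \tag{3}
$$

Write $\Sigma_y=U\operatorname{diag}(\beta)U^T$ with $U$ orthogonal. Then $p_i=\sum_jU_{ij}^2\beta_j$. The rows and columns of $U$ are unit vectors, so Jensen's inequality gives

$$
\sum_ju(\beta_j)=\sum_{i,j}U_{ij}^2\,u(\beta_j)\ \ge\ \sum_iu(p_i). \tag{4}
$$

Adding (3) and (4), we get $L\ge F(p)\ge F(P)$. Substitution shows that $W^*$ has loss $F(P)$.

At a minimizer all three inequalities are tight, so $p=P$. Equality in (3) means that row $i$ only uses eigenvectors with eigenvalue $\lambda_i$. Equality in (4) means that $\beta_j=p_i$ whenever $U_{ij}\ne0$. Hence $U\operatorname{diag}(\beta)=\operatorname{diag}(p)U$, which gives $AA^T=\operatorname{diag}(P)$. The rows are thus orthogonal with squared lengths $P_i$, as claimed. ∎

The ingredients are classical. Inequality (4) goes back to Schur (1923). For the log-determinant it is Hadamard's inequality, from which Telatar (1999) derived waterfilling for vector channels. A direct transfer of that argument would replace $A^TA$ by its diagonal, which can raise the rank above $K$. Related precoding problems have been solved by majorization (Palomar et al., 2003; Fang & Li, 2012). In our setting, that approach would diagonalize $\Sigma_y$ and then obtain (3) from von Neumann's trace inequality, or from Ky Fan's principle and summation by parts.

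The saving comes from making $A$ triangular instead of making $\Sigma_y$ diagonal. Inequality (3) then holds term by term, and none of these results is needed. The idea of adapting a basis to a chain of eigenspaces is familiar from Wielandt's (1955) minimax principle.

### 1.2. Computing the Powers

TW's Algorithm 1, run on the $K$ smallest eigenvalues with a step $\eta$ for which $1/\eta$ is an integer, is as follows.

> Start from $p=0$. Repeat $1/\eta$ times: add $\eta$ to a coordinate $p_i$ whose marginal cost $c_i(p_i)=\lambda_i+u'(p_i)$ is smallest.

This is a marginal allocation rule (Fox, 1966), and it can be checked directly.

**Theorem 1.2.** *The output of the algorithm satisfies $\|p-P\|_1\le2K\eta$.*

*Proof.* Before each step $\sum_ip_i<1$, so $p_j<P_j$ for some $j$. Since $P_j>0$, we have $c_j(P_j)\le c_i(P_i)$ for all $i$, as otherwise moving a little power from $j$ to $i$ would lower $F$. If $p_i\ge P_i$, it follows that

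$$
c_j(p_j)<c_j(P_j)\le c_i(P_i)\le c_i(p_i),
$$

so $i$ is not chosen. At the end, therefore, $p_i<P_i+\eta$ for all $i$. Both vectors sum to one, which gives the bound. ∎

## 2. Statistics of Images and Augmentations

Let $x$ be a real signal of length $N$, with unitary DFT $x^F$ and expected power $g_k=E|x^F[k]|^2$. Frequencies $k$ and $-k$ carry the same power, so we keep the $n=\lfloor N/2\rfloor+1$ frequencies $0\le k\le N/2$. In two dimensions one likewise keeps one frequency from each pair.

**Assumption 2.1.** The coefficients $x^F[k]$ are pairwise independent, and each power $|x^F[k]|^2$ has a finite standard deviation $s_k>0$. For $0<k<N/2$ the coefficient is a circular complex Gaussian, so that $s_k=g_k$.

This is TW's image model. It is exact for cyclically stationary Gaussian images with positive spectrum, and it describes the large-$N$ limit of more general stationary signals (Peligrad & Wu, 2010). TW's proof treats it as exact, and so does ours.

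Cyclic crops, contrast changes and blurs multiply each DFT coefficient by a scalar. A brightness change only affects $k=0$. Any composition or mixture of these operations with additive Gaussian noise therefore gives views of the form

$$
x_j^F[k]=m_j[k]\,x^F[k]+b_j\mathbf 1_{k=0}+\sigma_j[k]\,\xi_j^F[k],\qquad j=1,2. \tag{5}
$$

Here $\xi_1,\xi_2$ are standard white Gaussian noises. The parameters $\theta=(m_j,b_j,\sigma_j)_{j=1,2}$ may be random, with finite fourth moments, and $x,\theta,\xi_1,\xi_2$ are independent. Define

$$
z_k(x)=\frac{|x^F[k]|^2}{s_k},\qquad \delta=z(x_1)-z(x_2),\qquad \mu=E[\delta\mid\theta],\qquad d_k=E\big[\operatorname{Var}(\delta_k\mid\theta)\big].
$$

We call $\mu$ the *drift*. It is the difference between the normalized mean power spectra of the two views.

**Theorem 2.2.** *For the features $z$,*

$$
\Sigma=I,\qquad B=\operatorname{diag}(d)+E[\mu\mu^T]. \tag{6}
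$$

*For $0<k<N/2$, writing $r_j=|m_j[k]|^2$ and $\nu_j=|\sigma_j[k]|^2/g_k$, we have*

$$
\mu_k=r_1+\nu_1-r_2-\nu_2,\qquad d_k=E\big[(r_1+\nu_1)^2+(r_2+\nu_2)^2-2r_1r_2\big]. \tag{7}
$$

*Proof.* The $z_k(x)$ are pairwise independent with unit variance, so $\Sigma=I$. Given $\theta$, the variable $\delta_k$ is a function of $(x^F[k],\xi_1^F[k],\xi_2^F[k])$, and these triples are pairwise independent. Thus $\operatorname{cov}(\delta\mid\theta)$ is diagonal. Averaging $E[\delta\delta^T\mid\theta]=\operatorname{cov}(\delta\mid\theta)+\mu\mu^T$ gives (6).

Given $\theta$, the variables $X_j=x_j^F[k]/\sqrt{g_k}$ are jointly circular Gaussian, with $E|X_j|^2=r_j+\nu_j$ and $|E X_1\bar X_2|^2=r_1r_2$. Now (7) follows from the Gaussian fourth-moment identity $\operatorname{cov}(|X|^2,|Y|^2)=|EX\bar Y|^2$. ∎

For the three cases that TW treat separately, (7) gives:

| Augmentation | $d_k$ | $\mu_k$ |
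|---|---|---|
| Cyclic crop, with noise of variance $\sigma^2$ in both views | $(4\sigma^2g_k+2\sigma^4)/g_k^2$ | $0$ |
| Blur of one view, with power gain $r_k$ | $(1-r_k)^2$ | $1-r_k$ |
| Contrast factor $a$ in one view | $(1-a^2)^2$ | $1-a^2$ |

The $d_k$ are the eigenvalues listed in TW's Appendix G, up to a constant factor in the first row. That appendix takes $B$ to be diagonal in all three cases, which omits $E[\mu\mu^T]$ in the last two.

## 3. Optimal CNN Weights for Stationary Images

The network convolves $x$ circularly with real filters $h_c$ of length $N$, squares the responses, averages over position, and applies a linear projection to $\mathbb R^K$. We minimize over all such networks, with any number of channels.

Order the frequencies so that $d_{k_1}\le\dots\le d_{k_n}$, and let $P$ be the waterfilling powers for $d_{k_1},\dots,d_{k_K}$. The network proposed by TW is

$$
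y_i^*(x)=\frac{\sqrt{P_i}}{s_{k_i}}\,\big|x^F[k_i]\big|^2,\qquad i=1,\dots,K. \tag{8}
$$

An output with $P_i=0$ is unused. We write

$$
D(y)=E\,\big\|E[y(x_1)-y(x_2)\mid\theta]\big\|^2
$$

for the part of the alignment that is due to drift.

**Theorem 3.1** (TW, Theorem 3.2, corrected). *Suppose that Assumption 2.1 holds and the views have the form (5).*

*(a) The loss $L$ is minimized by a network with sinusoidal filters. Its projection applies to $z$ the $K$ eigenvectors of the matrix $B$ in (6) with smallest eigenvalues, scaled by waterfilling. If $B$ is diagonal, $K$ filters suffice and each output is a nonnegative multiple of a single power.*

*(b) The network (8) has $K$ sinusoidal filters and always minimizes $L-D$. It minimizes $L$ whenever $D(y^*)=0$, in particular for cyclic crops with equal noise in both views.*

*Proof.* By Parseval's identity, channel $c$ computes

$$
\frac1N\|h_c\star x\|^2=\sum_{k=0}^{N-1}|h_c^F[k]|^2\,|x^F[k]|^2 .
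$$

So every network computes $y=W^Tz$ for some $W$. Conversely, a unit-norm cosine filter of frequency $k$ computes $|x^F[k]|^2$. Every $W$ is therefore realized by sinusoidal filters, one for each frequency it uses.

Theorem 1.1, applied to $(B,I)$, now gives (a). When $B$ is diagonal we take coordinate vectors as its eigenvectors.

Since $D(y)=\operatorname{Tr}(W^TE[\mu\mu^T]W)$, subtracting $D$ from $L$ replaces $B$ by $\operatorname{diag}(d)$. The proof of Theorem 1.1 holds for any symmetric $B$, and for $\operatorname{diag}(d)$ it yields (8). If $D(y^*)=0$, every network satisfies

$$
L(y)\ge L(y)-D(y)\ge L(y^*)-D(y^*)=L(y^*). \qquad ∎
$$

The reduction to the power spectrum is the one TW use. The frequency selectivity of square pooling was analyzed earlier by Saxe et al. (2011).

## 4. A Counterexample and a Correction

TW state that one positively weighted frequency per output minimizes $L$, with no condition on the drift. This is false in general.

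**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $N>4K$. Let $x_1=x$, and let $x_2$ be a cyclic shift of $ax$, where the contrast factor $a$ satisfies $c=E(1-a^2)^2>0$. Then*

$$
\tilde y_i=\frac{z_{2i-1}-z_{2i}}{\sqrt{2K}},\qquad i=1,\dots,K, \tag{9}
$$

*minimizes $L$, and no network with nonnegative projection weights does.*

*Proof.* Every network satisfies $y(x_2)=a^2y(x)$, so its alignment is

$$
c\,E\|y\|^2=c\,\big(1+\|Ey\|^2\big)\ge c.
$$

By convexity, its uniformity is at least $Ku(1/K)$. The network $\tilde y$ has mean zero and covariance $I/K$, so it attains both bounds. With nonnegative weights, $y$ is nonnegative and not almost surely zero. Then $Ey\ne0$ and the first bound is strict. ∎

A network that uses a single frequency $0<k<N/2$ for each output has alignment $2c$ here, twice the optimum. The failure persists if sufficiently weak noise and blur are added, because the nonnegative feasible $W$ form a compact set and $L$ is continuous in $(W,B)$.

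The frequencies chosen by TW are still nearly right, provided that we allow signed weights and a few extra filters.

**Theorem 4.2.** *In the setting of Theorem 3.1, suppose that $\mu$ always lies in a fixed subspace $M$ of dimension $q\le n-K$. Then some network whose filters are the sinusoids of frequencies $k_1,\dots,k_{K+q}$ satisfies*

$$
L\ \le\ \min L+\max_{i\le K}\,\big(d_{k_{i+q}}-d_{k_i}\big).
$$

*Proof.* Choose in turn unit vectors $w_i$ that are supported on $k_1,\dots,k_{i+q}$ and orthogonal to $M$ and to $w_1,\dots,w_{i-1}$. They exist because we impose $i+q-1$ linear conditions on $i+q$ unknowns. With $P$ as in (8), set $y_i=\sqrt{P_i}\,w_i^Tz$.

This network has covariance $\operatorname{diag}(P)$ and $D(y)=0$, so its alignment is at most $\sum_iP_id_{k_{i+q}}$. By Theorem 3.1(b),

$$
\min L\ge\min(L-D)=\sum_i\big(P_id_{k_i}+u(P_i)\big).
$$

Subtracting and using $\sum_iP_i=1$ gives the claim. ∎

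For example, suppose that each view has a fixed blur kernel, a random shift, contrast $a_j$ and brightness, and noise of fixed variance added last. Away from $k=0$ the drift is an affine function of $(a_1^2,a_2^2)$. We may then take $q\le4$ for every image size.

## 5. Limitations and Extensions

We keep the idealizations of TW's proof: the image model is exact, convolutions are circular, and filters have full length and no bias. We make no claim about finite-size errors or about the solution found by gradient descent. When the drift is nonzero, the exact optimum in Theorem 3.1(a) may use all $n$ sinusoids.

Like TW's proof, ours normalizes the output through $\operatorname{Tr}\Sigma_y=1$. Appendix B shows that normalizing each output vector to unit length does not rescue the claim about positive weights.

The proofs apply unchanged to any uniformity loss $\sum_ju(\beta_j)$ with $u$ differentiable and strictly convex. Gaussianity is not used in (6) or in Theorem 3.1, where pairwise independence and finite fourth moments are enough.

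## 6. Conclusion

A squaring CNN is a linear function of the power spectrum, and sinusoidal filters realize every such function. The best one can be found by writing its weights in triangular form, after which two elementary inequalities reduce the problem to waterfilling. When the two views have the same mean power spectrum for every setting of the augmentation, each output needs only one frequency. Otherwise the filters can still be sinusoids, but the projection may have to take differences between their responses.

## Appendix

### A. Singular Covariance and Extra Outputs

Let $\Sigma$ have rank $r\ge1$. Both $B$ and $\Sigma$ vanish on $\ker(B+\Sigma)$. On a complement of this kernel, choose a basis that is orthonormal for $B+\Sigma$ and diagonalizes $\Sigma$. Together with a basis of the kernel, it diagonalizes both forms. Rescale it so that each $v^T\Sigma v$ is $0$ or $1$.

Weights on vectors with $v^T\Sigma v=0$ leave $\Sigma_y$ unchanged and add a nonnegative amount to the alignment, so they may be set to zero. This leaves $r$ features with identity covariance, to which Theorem 1.1 applies if $K\le r$.

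If $K>r$, the triangular form of $A$ ends with $K-r$ zero rows. These contribute the constant $(K-r)u(0)$, and the theorem applies to the first $r$ outputs.

### B. Normalizing Each Output Vector

Suppose that the augmentations are cyclic shifts, linear jitter with $a\ne0$, and an ideal blur that passes the frequencies $1,\dots,2K$. Suppose also that $N>4K$ and that $z_1,\dots,z_{2K}$ are mutually independent.

With $\tilde y$ as in (9), the unit vector $\tilde y/\|\tilde y\|$ is invariant under these augmentations, so its alignment is zero. Its distribution is unchanged by permutations and sign changes of the coordinates, so it has mean zero and covariance $I/K$. It therefore minimizes $L$ among all representations.

For comparison, take $K=2$ and nonnegative projection weights. The normalized output is $(\cos\psi,\sin\psi)$ with $0\le\psi\le\pi/2$. One coordinate decreases with $\psi$ and the other increases, so they are negatively correlated unless $\psi$ is constant. No scalar multiple of this output has covariance $I/2$, and by strict convexity of $u$ it is not optimal. Signed weights are thus also needed in the normalized setting, which is that of TW's Theorem 3.1.
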